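# Extreme deviations for log-concave tails: a necessary and sufficient condition for the Frisch–Sornette formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a probability density function (pdf) be asymptotic to $e^{-f(x)}$ as $x\to+\infty$, with $f''$ continuous and positive. Frisch and Sornette gave a formula for the far tail of the pdf of a sum of $n$ independent variables with such a law. The formula is known to hold when $f'\to\infty$ and $\sigma=(f'')^{-1/2}$ is self-neglecting, that is, asymptotically constant over distances of order $\sigma$. We prove that self-neglect is necessary as well as sufficient. In particular, if the formula holds for one $n\ge2$, it holds for all $n$.

The equivalence is quantitative. If the limiting relative oscillation $\omega$ of $\sigma$ is small, the upper limit of the logarithmic error per summand lies between absolute multiples of $\omega^2$ and $\omega$. Both exponents are optimal. For fixed $n$ and $\omega\to0$ we also find the best constant in the lower bound. We then determine when the formula is correct up to a constant factor, and when it is correct up to a bounded factor. Consequences are drawn for the Cramér function and for products of random variables.

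## 1. Introduction

Let $x_1,\dots,x_n$ be independent random variables with common pdf $p$, and let $P_n=p^{*n}$ be the pdf of
$$S_n=x_1+\dots+x_n .$$
The central limit theorem and the theory of large deviations describe $S_n$ when the number of terms grows. In the regime of *extreme deviations*, the large parameter is instead the average $a=S_n/n$, and there may be only two terms.

For $p=e^{-f}$ with $f''>0$, Frisch and Sornette [1] obtained
$$P_n(na)\sim \frac{e^{-nf(a)}}{\sqrt n}\left(\frac{2\pi}{f''(a)}\right)^{(n-1)/2},\qquad a\to+\infty, \tag{1}$$
where $\sim$ means that the ratio tends to one. They also showed that all the summands are then close to $a$, a property they named democratic localization. Their proof assumes $f'''/(f'')^{3/2}\to0$ and two further growth conditions. The theorem of Balkema, Klüppelberg and Resnick [2] gives (1) with less regularity: it suffices that $f'\to\infty$ and that $(f'')^{-1/2}$ be self-neglecting.

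These are sufficient conditions. Here we determine exactly which functions $f$, with $f''$ continuous and positive, satisfy (1). The main task is to recover the local regularity of $f''$ from the asymptotic value of a single nonlinear integral, in which positive and negative errors may cancel.

Section 2 states the results and explains the mechanism. Section 3 treats the Cramér function and compares our results with earlier work. Products are the subject of Section 4, and Section 5 contains examples, which establish the optimality claims. The theorems are proved in the Appendix.

## 2. Extreme deviations for sums: the exact condition

We make two assumptions throughout.

* **(i)** $p$ is a pdf on $\mathbb R$, and $p(x)\sim e^{-f(x)}$ as $x\to+\infty$.
* **(ii)** $f$ is twice continuously differentiable, with $f''>0$, on a half-line $[\xi_0,\infty)$, where $\xi_0>0$.

Nothing is required of $p$ away from its right tail. Put $\sigma=(f'')^{-1/2}$ on $[\xi_0,\infty)$ and $\sigma=0$ elsewhere, and define
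$$\omega=\limsup_{x\to\infty}\ \sup_{|t|\le1}\left|\frac{\sigma(x+t\sigma(x))}{\sigma(x)}-1\right|\in[0,\infty]. \tag{2}$$
The function $\sigma$ is *self-neglecting* when $\omega=0$. The condition on $f'''$ in [1] says that $\sigma'\to0$, which implies $\omega=0$.

Let $R_n(a)$ be the left side of (1) divided by the right side, and set
$$r_n(a)=\frac{\ln R_n(a)}{n-1},\qquad \lambda_n=\frac{5n-1}{12n},\qquad n\ge2 .$$
Both $\omega$ and $R_n$ refer to the particular $f$ chosen in (i).

**Theorem 1.** *Under (i) and (ii), the following are equivalent:*

* *(a) formula (1) holds for at least one $n\ge2$;*
* *(b) formula (1) holds for every $n\ge2$;*
* *(c) $\omega=0$.*

*In that case $\sigma(a)=o(a)$. Moreover, for fixed $n$, the law of $((x_i-a)/\sigma(a))_{i\le n}$ given $S_n=na$ converges in total variation to the standard Gaussian law on the hyperplane $\sum h_i=0$.*

The new implication is (a)$\Rightarrow$(c). It shows, for example, that (1) for two summands already forces democratic localization, with Gaussian fluctuations, for any fixed number of summands. It follows from a two-sided estimate.

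**Theorem 2.** *There are absolute constants $C,\omega_0>0$ such that, under (i) and (ii),*
$$\limsup_{a\to\infty}\ \inf_{n\ge2}|r_n(a)|\ \ge\ C^{-1}\min(\omega,1)^2, \tag{3}$$
$$\limsup_{a\to\infty}\ \sup_{n\ge2}|r_n(a)|\ \le\ C\omega\qquad\text{if }\omega\le\omega_0. \tag{4}$$
*Furthermore, for each $n\ge2$ and $\varepsilon>0$ there is $\omega_1>0$, depending only on $n$ and $\varepsilon$, such that*
$$\limsup_{a\to\infty}|r_n(a)|\ \ge\ (\lambda_n-\varepsilon)\,\omega^2\qquad\text{if }\omega\le\omega_1. \tag{5}$$
*The exponents of $\omega$ in (3) and (4), and the constant $\lambda_n$ in (5), are optimal.*

Because of the infimum in (3), the error cannot be removed by letting $n$ depend on $a$.

We next ask whether (1) can be repaired by a numerical factor. For $0<k<\infty$ put
$$c_n(k)=\frac{n^{n(k+1)-1/2}\,\Gamma(k+1)^n}{\Gamma(n(k+1))}\left(\frac k{2\pi}\right)^{(n-1)/2}, \tag{6}$$
and let $c_n(0)=0$ and $c_n(\infty)=1$. Lemma 5 shows that $c_n$ is strictly increasing on $[0,\infty]$.

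**Theorem 3.** *Assume (i) and (ii), and fix $n\ge2$.*

* *(a) $R_n(a)$ has a limit in $[0,\infty]$ if and only if either $\omega=0$, or $x^2f''(x)$ tends to some $k\in[0,\infty)$. The limit is $1$ in the first case and $c_n(k)<1$ in the second.*
* *(b) $\ln R_n(a)$ stays bounded as $a\to\infty$ if and only if, on some half-line, $\sigma$ lies between two positive multiples of a Lipschitz function.*

None of the three conditions on $f$ depends on $n$.

The following formal computation explains the results; it is not used in the proofs. For smooth $f$, one more term of Laplace's expansion gives
$$r_n\approx\frac{n-1}{4n}\,\sigma\sigma''-\lambda_n\,\sigma'^2 . \tag{7}$$
The two terms can cancel, so a small error at one point says little about $\sigma$ there. Suppose, however, that a line of slope $\pm\rho$ touches the graph of $\sigma$ from above. At the point of contact $\sigma''\le0$, and (7) predicts $r_n\le-\lambda_n\rho^2$. If the error is small everywhere, such contacts are therefore impossible.

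The real difficulty is that $r_n$ is nonlocal, whereas the line can be kept above $\sigma$ only on a half-line. We use two contacts. A contact from below shows that $\sigma$ is nearly constant, in an integral sense, near the end of the half-line. This produces a gain which outweighs everything beyond that end. A contact from above then permits comparison with a gamma law, for which $\sigma$ is linear. No derivative of $\sigma$ is needed.

## 3. Relation with large deviations and with earlier work

With the sign convention of [1], the Cramér function is
$$s(a)=\inf_{\theta\in\mathbb R}\Big[\ln\int e^{\theta x}p(x)\,dx-\theta a\Big].$$
Frisch and Sornette identify $s$ with $-f$ to leading order. The uniformity in $n$ of Theorem 2 tells us exactly when the Gaussian correction to this identification is valid.

**Corollary 1.** *Under (i) and (ii),*
$$s(a)=-f(a)+\tfrac12\ln\frac{2\pi}{f''(a)}+o(1),\qquad a\to\infty,$$
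*if and only if $\omega=0$.*

Indeed, by Lemma 2 the absolute value of the remainder lies, up to $o(1)$, between $\inf_n|r_n(a)|$ and $\sup_n|r_n(a)|$. Now apply (3) and (4).

The closest earlier result is the theorem of Balkema, Klüppelberg and Resnick [2], which followed work of Feigin and Yashchin [3] and Rootzén [4]. It contains the implication (c)$\Rightarrow$(b) of Theorem 1 when $f'\to\infty$, and it also treats summands with different laws. We claim no novelty for that implication or for the accompanying Gaussian limit. Asmussen, Hashorva, Laub and Taimre [5] survey this theory and extend it from densities to tail probabilities. Jensen [6] and Barndorff-Nielsen and Klüppelberg [7] give sufficient conditions for the saddlepoint approximation to remain accurate far in the tail. Localization of the summands is studied further in [8, 9].

Converse results of other kinds are known. The Tauberian theorems of [10, 11] recover the asymptotics of a log-concave density from those of its Laplace transform. In [12], the possible limit laws of an exponential family are shown to be normal or gamma. Our hypothesis is only a scalar relation between $p$, one of its convolution powers, and $f''$. In the terminology of [13, Chapter 5], Theorems 1 and 3(a) are Mercerian theorems for a nonlinear transform. We know of no earlier proof of their necessity parts, or of (3) and (5).

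Several tools in the proof are borrowed. Exponential tilting is central to [2]. Comparison with the function $t-\ln(1+t)$ is used in the Appendix of [1] to bound a remainder. Lipschitz envelopes and touching arguments are standard for elliptic equations; see [14] for nonlocal equations. The last step in the proof of (5) is a Liouville theorem of Choquet–Deny type.

## 4. Products of random variables

Let $m_1,\dots,m_n$ be independent positive variables with common pdf $q$. Suppose that $q(m)\sim e^{-\varphi(m)}$ as $m\to\infty$, where $\varphi$ is $C^2$ and
$$\chi(m)=m\,(m\varphi'(m))'>0$$
for large $m$. Let $\Pi_n$ be the pdf of the product $m_1\cdots m_n$.

The variables $\ln m_i$ satisfy (i) and (ii) with $f(x)=\varphi(e^x)-x$ and $f''(x)=\chi(e^x)$. Also $\Pi_n(X)=P_n(\ln X)/X$. Theorems 1 and 3(a) therefore give the following.

**Corollary 2.** *Under these assumptions, fix $n\ge2$. The relation*
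$$\Pi_n(m^n)\sim\frac{q(m)^n}{\sqrt n}\left(\frac{2\pi}{\chi(m)}\right)^{(n-1)/2},\qquad m\to\infty,$$
*holds if and only if $\chi\big(me^{t/\sqrt{\chi(m)}}\big)/\chi(m)\to1$ uniformly for $|t|\le1$. It holds with an additional positive constant factor different from $1$ if and only if $(\ln m)^2\chi(m)\to k\in(0,\infty)$. The factor is then $c_n(k)$.*

The first alternative includes $q(m)\propto\exp(-m^\alpha)$ with $\alpha>0$, which yields the stretched exponentials of [1]. The second includes tails proportional to $m^{-1-\alpha}(\ln m)^k$ with $\alpha>0$.

## 5. Applications

### 5.1 Gamma laws

Take $p(x)=e^{-f(x)}\propto x^ke^{-x}$ on $x>0$, with $k>1$. Then $\sigma(x)=x/\sqrt k$, $\omega=k^{-1/2}$ and $R_n\equiv c_n(k)$. By Lemma 5,
$$r_n=-\lambda_n\omega^2+O(\omega^4)$$
uniformly in $n$. Hence neither the exponent in (3) nor the constant in (5) can be improved.

### 5.2 Periodic modulation of a Gaussian

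Take $f(x)=x^2/2-\epsilon\cos x+\text{const}$, with $\epsilon>0$ small. Then $0<\omega\le C\epsilon$. For large $a\in2\pi\mathbb Z$, the function $g_a$ defined in (A.2) satisfies
$$1-g_a''(h)=\frac{\epsilon}{1+\epsilon}\Big(1-\cos\frac h{\sqrt{1+\epsilon}}\Big)\ge0$$
on its domain. Lemma 6, with $\rho$ arbitrarily small, and Lemma 2 give $\limsup_a\inf_n r_n(a)\ge\epsilon/C$. Hence the exponent in (4) cannot be improved.

### 5.3 Modulated Weibull tails

Let $\alpha>1$, $0<\nu\le\alpha/2$ and $0<\epsilon\nu^2<\alpha(\alpha-1)$. For large $x$ take
$$f(x)=x^\alpha+\epsilon x^{\alpha-2\nu}\cos x^\nu ,\qquad\text{so that}\qquad f''(x)=x^{\alpha-2}\big[\alpha(\alpha-1)-\epsilon\nu^2\cos x^\nu+o(1)\big].$$
Here $\sigma(x)$ is of order $x^{1-\alpha/2}$. Over this distance the phase $x^\nu$ changes by an amount of order $x^{\nu-\alpha/2}$. Thus (1) holds exactly when $\nu<\alpha/2$.

At $\nu=\alpha/2$ we have $\omega>0$, although $x^2f''(x)\to\infty$. By Theorem 3, for every $n\ge2$ the ratio $R_n$ stays between positive constants and has no limit.

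## Appendix. Proof of the main results

Unless stated otherwise, $C$ denotes a positive absolute constant which may change from line to line, and "small" means smaller than a positive absolute constant.

We use two published facts. Convolutions of log-concave functions are log-concave [15]. A log-concave pdf $q$ on $\mathbb R$ with mean zero and variance $v^2$ satisfies [16, Lemma 5.5]
$$\frac1{8v}\le q(0)\le\sup q\le\frac1v. \tag{A.1}$$

A *profile* is a convex function $g:\mathbb R\to[0,\infty]$ which vanishes at $0$, is finite near $0$, tends to infinity at $\pm\infty$, and is $C^2$ in the interior of its domain $\{g<\infty\}$. Put
$$W_n[g]=\int_{\sum h_i=0}e^{-\sum_{i=1}^n g(h_i)}\,dh_1\cdots dh_{n-1},\qquad F_n[g]=\frac1{n-1}\ln\frac{\sqrt n\,W_n[g]}{(2\pi)^{(n-1)/2}} .$$
The functional $F_n$ is nonincreasing in $g$, is invariant under $h\mapsto-h$, and vanishes at $Q(h)=h^2/2$. We write $g^T$ for the profile equal to $g$ on $[-T,T]$ and to $+\infty$ elsewhere.

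For $a>\xi_0$ define
$$g_a(h)=f(a+\sigma(a)h)-f(a)-f'(a)\sigma(a)h, \tag{A.2}$$
with the value $+\infty$ when $a+\sigma(a)h<\xi_0$. On its domain,
$$g_a''(h)=\frac{\sigma(a)^2}{\sigma(a+\sigma(a)h)^2}.$$

Let $\langle\cdot\rangle_g$ denote expectation for the probability law proportional to the integrand of $W_n[g]$, and let $H=h_1$. By exchangeability, $\langle H\rangle_g=0$. The pdf of $H$ is proportional to $e^{-g(h)}(e^{-g})^{*(n-1)}(-h)$. It therefore has the form $e^{-\psi}$, with $\psi-g$ convex on its support.

If $\tilde g$ is finite wherever $g$ is, Jensen's inequality gives
$$F_n[\tilde g]\ge F_n[g]+\frac n{n-1}\langle g(H)-\tilde g(H)\rangle_g=F_n[g]+\frac n{n-1}\int K_g\,(g''-\tilde g''). \tag{A.3}$$
The equality is Taylor's formula, with
$$K_g(u)=\langle(u-H)_+\rangle_g\quad(u\le0),\qquad K_g(u)=\langle(H-u)_+\rangle_g\quad(u\ge0).$$
The expectations are finite in every use below. The kernel $K_g$ is $1$-Lipschitz, is nondecreasing on $u\le0$, and has maximum $K_g(0)=\frac12\langle|H|\rangle_g$.

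Finally,
$$g''\ge\tfrac12\text{ on the domain of }g\quad\Longrightarrow\quad\langle|H|^3\rangle_g\le C. \tag{A.4}$$
To see this, let $m$ be the mode of $H$. The function $\psi(h)-(h-m)^2/4$ is convex and minimal at $m$. So $|H-m|$ is stochastically dominated by the modulus of a centered Gaussian of variance $2$. Since $H$ is centered, $|m|\le\langle|H-m|\rangle_g$, and (A.4) follows.

The first three lemmas allow us to discard remote parts of a density, uniformly in $n$.

**Lemma 1.** *Let $q_1$ be a log-concave pdf with mean zero, and let $q_0\ge0$ have integral $\eta$. Then*
$$(q_0+q_1)^{*n}(0)\le q_0^{*n}(0)+(1+12\eta)^n\,q_1^{*n}(0).$$

*Proof.* For $1\le j\le n-1$ we have $n/(n-j)\le j+1\le2^j$. By (A.1),
$$q_0^{*j}*q_1^{*(n-j)}(0)\le\eta^j\sup q_1^{*(n-j)}\le8\eta^j\sqrt{\frac n{n-j}}\;q_1^{*n}(0)\le(12\eta)^jq_1^{*n}(0).$$
Sum the binomial expansion. QED

**Lemma 2.** *Under (i) and (ii), as $a\to\infty$,*
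$$\sup_{n\ge2}|r_n(a)-F_n[g_a]|\to0,$$
$$s(a)+f(a)-\tfrac12\ln(2\pi\sigma(a)^2)-\lim_{n\to\infty}F_n[g_a]\to0 .$$

*Proof.* For $\xi\ge\xi_0$ let $p_\xi=e^{-f}\mathbf 1_{[\xi,\infty)}$. Let $u\ge0$ be integrable and equal to $p_\xi$ on $[\xi,\infty)$.

Since $p_\xi$ is integrable, $\theta=f'(b)$ is positive for large $b$. The function $e^{\theta(x-\xi)}p_\xi(x)$ decays exponentially and increases on $[\xi,b]$. So its integral $Z$ is at least $(b-\xi)e^{-f(\xi)}$, and the mean of the corresponding pdf is at least $(\xi+b)/2$. This mean is continuous and increasing in $b$. Hence every large $a$ is the mean for some $b$, and $Z\to\infty$ as $a\to\infty$.

Apply Lemma 1 to
$$q_1(h)=Z^{-1}e^{\theta(a+h-\xi)}p_\xi(a+h),\qquad q_0(h)=Z^{-1}e^{\theta(a+h-\xi)}(u-p_\xi)(a+h).$$
Here $\eta\le Z^{-1}\int u\to0$. Also $q_0^{*n}(0)=0$, because $q_0$ vanishes on $h\ge0$. The exponential factors are constant on the hyperplane of integration, so
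$$1\le u^{*n}(na)/p_\xi^{*n}(na)\le(1+12\eta)^n. \tag{A.5}$$

Define $s_u$ and $s_\xi$ like $s$, with $u$ and $p_\xi$ in place of $p$. The infimum defining $s_\xi(a)$ is attained at our $\theta$. Hence
$$0\le s_u(a)-s_\xi(a)\le\ln(1+\eta). \tag{A.6}$$
Moreover $p_\xi^{*n}(na)=e^{ns_\xi(a)}q_1^{*n}(0)$. By (A.1), $n^{-1}\ln p_\xi^{*n}(na)\to s_\xi(a)$ as $n\to\infty$.

If $p$ is replaced by $p_{\xi_0}$, both expressions in the lemma therefore vanish for large $a$; the first does so by the change of variables $x_i=a+\sigma(a)h_i$. For general $p$, fix $\varepsilon>0$. Choose $\xi$ so large that $u=p\mathbf 1_{(-\infty,\xi)}+p_\xi$ satisfies $e^{-\varepsilon}u\le p\le e^{\varepsilon}u$. Use (A.5) and (A.6) for this $u$ and for $u=p_{\xi_0}$. Both expressions then have modulus at most $2\varepsilon+o(1)$. QED

**Lemma 3.** *If $T\ge32$ and a profile $g$ satisfies $\frac14\le g''\le4$ on $(-T,T)$, then*
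$$0\le F_n[g]-F_n[g^T]\le Ce^{-T^2/16}.$$

*Proof.* We have $h^2/8\le g(h)\le2h^2$ on $(-T,T)$. Since
$$\int_0^1he^{2h-2h^2}dh\ge\tfrac12>\int_0^\infty he^{-2h}dh,$$
there is $\theta\in(-2,2)$ for which the pdf $q_1=Z^{-1}e^{\theta h-g^T(h)}$ has mean zero. Here $Z\ge2e^{-4}$, and the variance of $q_1$ is at most $C$.

For $|h|>T$, convexity gives $g(h)\ge T|h|/8$, and so $\theta h-g(h)\le-T|h|/16$. Thus the integral and the supremum of $q_0=Z^{-1}e^{\theta h-g(h)}\mathbf 1_{|h|>T}$ are both at most $\eta'=Ce^{-T^2/16}$. By (A.1),
$$q_0^{*n}(0)\le\eta'^n\le(C\eta')^nq_1^{*n}(0).$$
Lemma 1 now gives $W_n[g]\le(1+C\eta')^nW_n[g^T]$. QED

We next estimate $F_n$ near the Gaussian profile and for gamma profiles.

**Lemma 4.** *Let $\rho>0$ be small and $T=\rho^{-1/4}$. Suppose that a profile $g$ satisfies $|g''(h)-1|\le\rho(1+|h|)$ on $[-T,T]$. Then $|F_n[g]|\le C\rho$ for all $n$. For fixed $n$,*
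$$F_n[g]=-\frac12\int_{-T}^T\kappa(u)\,(g''(u)-1)\,du+O_n(\rho^2), \tag{A.7}$$
*where $\kappa=\frac{2n}{n-1}K_Q$ is an even continuous pdf with Gaussian decay.*

*Proof.* Let $\phi=g-Q$ on $[-T,T]$, continued outside by its tangent lines. Then $|\phi(h)|\le\rho(h^2+|h|^3)$. Apply (A.3) in both directions to $g^T$ and $Q^T$, and use (A.4). This gives $|F_n[g^T]-F_n[Q^T]|\le C\rho$. By Lemma 3, removing the truncations costs $O(\rho^2)$. The first assertion follows.

For the second, note that $|\phi|\le1$ on $[-T,T]$. Expanding the exponential and using Gaussian tail bounds,
$$e^{(n-1)F_n[g^T]}=\big\langle e^{-\sum\phi(h_i)}\mathbf 1_{\max|h_i|\le T}\big\rangle_Q=1-n\langle\phi(H)\rangle_Q+O_n(\rho^2).$$
Now take logarithms and use $\langle\phi(H)\rangle_Q=\int K_Q\phi''$. Under $\langle\cdot\rangle_Q$ the variable $H$ is Gaussian with variance $(n-1)/n$, so $\int K_Q=(n-1)/(2n)$. QED

Put $\gamma_n(k)=\ln c_n(k)/(n-1)$, and let $k_-$ and $k_+$ be the lower and upper limits of $x^2f''(x)$ as $x\to\infty$. Let $B_\rho$ be the everywhere finite profile with
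$$B_\rho''(h)=\max(1+\rho h,\tfrac12)^{-2}.$$

**Lemma 5.**

* *(a) On $(0,\infty)$, $\gamma_n$ increases strictly from $-\infty$ to $0$. For $k\ge1$, $\gamma_n(k)=-\lambda_n/k+O(k^{-2})$ uniformly in $n$.*
* *(b) There is an absolute constant $C_*>0$ such that, for $0<\rho\le1/64$, both $\gamma_n(\rho^{-2})$ and $F_n[B_\rho]$ are at most $-\lambda_n\rho^2+C_*\rho^4$.*
* *(c) Suppose $a_j\to\infty$ and $a_j^2f''(a_j)\to k_-<\infty$. If $k_->0$, then $r_n(a_j)\le\gamma_n(k_-)+o(1)$ uniformly in $n$. If $k_-=0$, then $\sup_nr_n(a_j)\to-\infty$.*
* *(d) Suppose $a_j\to\infty$ and $a_j^2f''(a_j)\to k_+\in(0,\infty)$. Then $\liminf_j r_n(a_j)\ge\gamma_n(k_+)$ for each $n$.*

*Proof.* (a) Write $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\mu(z)}$. Binet's formula gives, for $z\ge1$,
$$0<\mu(z)<\frac1{12z},\qquad -\frac1{12z^2}<\mu'(z)<0,\qquad \mu(z)=\frac1{12z}+O(z^{-3}).$$
By (6),
$$\gamma_n(k)=\frac12\ln\frac k{k+1}+\frac{n\mu(k+1)-\mu(n(k+1))}{n-1}. \tag{A.8}$$
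The limits and the expansion follow, since $\frac12-\frac{n+1}{12n}=\lambda_n$. Also
$$(n-1)\gamma_n'(k)>\Big(\frac{n-1}2-\frac n{12}\Big)\frac1{(k+1)^2}>0 .$$

(b) Dirichlet's integral reads
$$\int_{y_i>0,\ \sum y_i=n}\ \prod_{i=1}^n y_i^k\;dy_1\cdots dy_{n-1}=\frac{n^{n(k+1)-1}\Gamma(k+1)^n}{\Gamma(n(k+1))}. \tag{A.9}$$
It shows that the profile $G(h)=\rho^{-2}(\rho h-\ln(1+\rho h))$, with domain $h>-1/\rho$, has $F_n[G]=\gamma_n(\rho^{-2})$. For $T=1/(2\rho)$ we have $B_\rho^T=G^T\ge G$. Lemma 3 gives
$$F_n[B_\rho]\le\gamma_n(\rho^{-2})+Ce^{-1/(64\rho^2)},$$
and (a) completes the argument.

(c) By Lemma 2 we may increase $\xi_0$. Suppose $x^2f''\ge k\ge0$ on $[\xi_0,\infty)$. Then $f+k\ln x$ is convex there, so
$$e^{nf(a)-\sum f(x_i)}\le\prod(x_i/a)^k\qquad\text{when }\ \textstyle\sum x_i=na,\ \ x_i\ge\xi_0 .$$
By (A.9) and Lemma 2, uniformly in $n$,
$$r_n(a)\le\big[\gamma_n(k)-\tfrac12\ln k\big]+\tfrac12\ln(a^2f''(a))+o(1). \tag{A.10}$$
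At $k=0$ the bracket is defined by continuity, and it is at most $1/6$ by (A.8). If $k_-=0$, take $k=0$. Otherwise take $0<k<k_-$, use $\gamma_n(k)\le\gamma_n(k_-)$, and let $k\uparrow k_-$.

(d) For $k>k_+$ and $\xi_0$ large, $f+k\ln x$ is concave on $[\xi_0,\infty)$, and the pointwise inequality is reversed. The integral (A.9) restricted to $y_i\ge\xi_0/a$ tends to the full integral. So (A.10) holds in the reverse direction for fixed $n$. Let $k\downarrow k_+$. QED

The next two lemmas treat contact from below and contact from above.

**Lemma 6.** *Let $\rho>0$ be small and $T=1/(2\rho)$. Suppose that a profile $g$ satisfies $g''(h)\le(1-\rho|h|)^{-2}$ on $[-T,T]$. Then, for every $n$,*
$$F_n[g]\ge-C\rho+C^{-1}\int_{-20}^{20}(1-g'')_+ .$$

*Proof.* Let $K$ and $\langle\cdot\rangle$ refer to $Q^T$. By (A.3),
$$F_n[g]\ge F_n[Q^T]+\frac n{n-1}\int K\,(1-g'').$$
Lemma 3 gives $F_n[Q^T]\ge-C\rho$. On $[-T,T]$ we have $g''(u)-1\le6\rho|u|$, and $\int K(u)|u|\,du=\langle|H|^3\rangle/6\le C$ by (A.4). It remains to bound $K$ below on $[-20,20]$. By symmetry, $K\ge\operatorname{Prob}(H\ge21)$ there.

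Put $m=(h_1+h_2)/2$. By (A.4) there is an absolute constant $C_0$ such that $|m|\le C_0$ with probability at least $1/2$. Given $h_3,\dots,h_n$, the value of $m$ is fixed, and $V=h_1-m$ has pdf proportional to $e^{-V^2}$ on $|V|\le T-|m|$. If $T\ge22+2C_0$, the event $21+C_0\le V\le22+C_0$ shows that
$$\operatorname{Prob}(H\ge21)\ge\frac1{2\sqrt\pi}\,e^{-(22+C_0)^2}.$$
QED

**Lemma 7.** *Let $\beta=10^{-4}$, $0<\delta\le1$ and $0<\rho\le\beta\delta$. Let $g$ be a profile with $g''>0$ on the interior $I$ of its domain, where $I\supset[-20,20]$. Assume:*

* *(a) $\int_{-20}^{20}(1-g'')_+\le\beta\delta$;*
* *(b) $g''(y)\ge1-4\delta(1+|y|)$ for $y\in I$, $y\le0$;*
* *(c) for some $M\ge\delta$, we have $g''(y)\ge(1+M+\rho y)^{-2}$ for $y\in I$, $y\ge0$, with equality at one such point $z$.*

*Put $d=1+M+\rho z$ and $\hat g(h)=g(z+hd)-g(z)-g'(z)hd$. Then, for every $n$,*
$$F_n[\hat g]\le-\lambda_n\rho^2+C_*\rho^4 .$$

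*Proof.* We may assume $F_n[\hat g]\ge-1$. All expectations refer to $\hat g$. Set
$$Y=z+Hd,\qquad K(y)=d\cdot K_{\hat g}\Big(\frac{y-z}d\Big),\qquad \tau(y)=\max\Big(1+M+\rho y,\frac d2\Big).$$
The variable $Y$ has mean $z$ and pdf $e^{-\psi}$, with $\psi-g$ convex on its support. The kernel $K$ is $1$-Lipschitz and is maximal at $z$. For $y\le z$ it equals $\langle(y-Y)_+\rangle$.

Since $B_\rho''(h)=d^2/\tau(z+hd)^2$, inequality (A.3) gives
$$F_n[\hat g]\le F_n[B_\rho]-\frac n{n-1}J,\qquad J=\int_IK(y)\big(g''(y)-\tau(y)^{-2}\big)\,dy .$$
By Lemma 5(b), it suffices to prove $J\ge0$. We need two properties of $K$.

*Lower bound to the right of $0$.* Let $m=\langle|H|\rangle$. By Markov's inequality, the set $\sum_{i<n}|h_i|\le2(n-1)m$ has probability at least $1/2$. Its volume is
$$\frac{(4(n-1)m)^{n-1}}{(n-1)!}\le(4em)^{n-1}.$$
The joint pdf is at most $1/W_n[\hat g]$, so $W_n[\hat g]\le2(4em)^{n-1}$. Since $2\sqrt n\le3^{n-1}$,
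$$e^{-1}\le e^{F_n[\hat g]}\le\frac{12e\,m}{\sqrt{2\pi}} .$$
Thus $m\ge1/40$, and $K(z)\ge1/80$ because $d\ge1$.

Let $0\le y\le1/160$. If $y\le z$, then $K(y)\ge K(0)$. If $y>z$, then $K(y)\ge K(z)-1/160\ge K(z)/2$. In both cases
$$K(y)\ge\tfrac12K(0),\qquad0\le y\le\tfrac1{160}. \tag{A.11}$$

*Decay to the left of $0$.* We claim that
$$K(y)\le e^{4-|y|}K(0),\qquad y\le-4. \tag{A.12}$$
If $-4$ is not interior to the support of $Y$, the left side vanishes. Otherwise, let $\psi'$ be the right derivative, and suppose that $\psi'(-4)>-1$. By (a),
$$\psi'(-\tfrac32)\ge\psi'(-4)+\int_{-4}^{-3/2}g''>-1+\tfrac52-\beta>1 .$$
The excess of $Y$ over $-3/2$ is then stochastically dominated by a standard exponential variable. This gives $z=\langle Y\rangle\le-1/2$, a contradiction.

So $\psi'(-4)\le-1$. By convexity, $e^{-\psi(y-t)}\le e^{-t}e^{-\psi(y)}$ for $y\le-4$ and $t\ge0$. Integration gives $K(-4-t)\le e^{-t}K(-4)\le e^{-t}K(0)$, which is (A.12).

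*The sign of $J$.* We split the integral into three parts.

On $y\ge0$ the integrand is nonnegative by (c), and $\tau^{-2}\le(1+\delta)^{-2}\le1-\delta/2$. Keep only the interval $[0,1/160]$. By (A.11) and (a), this part is at least
$$\tfrac12K(0)\Big(\frac\delta{320}-\beta\delta\Big).$$

On $[-20,0]$ we have $\tau\ge1+\delta-20\rho\ge1$ and $K\le K(0)$. By (a), this part is at least $-\beta\delta K(0)$.

On $y<-20$ we have $\tau\ge\max(1-\rho|y|,\frac12)$, so $\tau^{-2}\le1+6\rho|y|$. Together with (b), this gives $g''-\tau^{-2}\ge-14\delta|y|$. By (A.12), this part is at least
$$-14\delta K(0)\int_{20}^\infty te^{4-t}\,dt=-294e^{-16}\,\delta K(0).$$

Altogether,
$$J\ge\delta K(0)\Big(\frac1{640}-\frac{3\beta}2-294e^{-16}\Big)\ge0 .$$
QED

To locate the contacts, we use the $\rho$-Lipschitz minorant
$$\sigma_\rho(x)=\min_{y\ge\xi_0}\big[\sigma(y)+\rho|x-y|\big],\qquad x\ge\xi_0 .$$
Let $a=a(x)$ be a minimizer. By the triangle inequality,
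$$\rho|x-a|\le\sigma(x),\qquad \sigma(y)\ge\sigma(a)-\rho|y-a|\quad\text{for all }y\ge\xi_0. \tag{A.13}$$
Taking $y=\xi_0$ shows that $a-\sigma(a)/(2\rho)>\xi_0$ once $a$ is large. Hence $g_a$ satisfies the hypothesis of Lemma 6 whenever $a$ is a sufficiently large minimizer.

**Lemma 8.** *There are absolute constants $A,\rho_0>0$ with the following property. Let $\mathcal N$ be a nonempty set of integers $n\ge2$, and put*
$$\lambda=\min_{n\in\mathcal N}\lambda_n,\qquad\Delta=\limsup_{a\to\infty}\ \inf_{n\in\mathcal N}|r_n(a)| .$$
*Suppose that $0<\rho\le\rho_0$ and $\Delta<\lambda\rho^2-C_*\rho^4$. Then $\limsup_{x\to\infty}\sigma(x)/x<\rho$, and for all large $x$,*
$$\left|\frac{\sigma(x+t\sigma(x))}{\sigma(x)}-1\right|\le A\rho+(1+A\rho)\rho|t|,\qquad|t|\le1/\rho. \tag{A.14}$$

*Proof.* If $k_-\le\rho^{-2}$, then Lemma 5(a)–(c) gives $\Delta\ge\lambda\rho^2-C_*\rho^4$. Hence $k_->\rho^{-2}$, which is the first assertion. By (A.13), it follows that $a(x)\to\infty$ as $x\to\infty$.

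Since $\Delta<\rho$, Lemma 2 provides, for each large $a$, some $n$ with $F_n[g_a]\le\rho$. Lemma 6 then gives, for $a=a(x)$ and $x$ large,
$$\int_{-20}^{20}(1-g_a'')_+\le A_1\rho, \tag{A.15}$$
where $A_1\ge1$ is absolute. Put
$$\delta^*=\limsup_{x\to\infty}\frac{\sigma(x)}{\sigma_\rho(x)}-1\in[0,\infty],\qquad\delta=\min\big(1,\tfrac23\delta^*\big).$$
We show that $\delta<A_1\rho/\beta$. Suppose not. Then $0<\delta<\delta^*$, so there are arbitrarily large $x$ with $\sigma(x)\ge(1+\delta)\sigma_\rho(x)$. For such an $x$, the minimizer $a=a(x)$ differs from $x$.

Let $g(h)=g_a(h)$ if $x>a$, and $g(h)=g_a(-h)$ if $x<a$. We verify the hypotheses of Lemma 7. We have $\rho\le\beta\delta$, and (a) follows from (A.15).

Hypothesis (b) is trivial if $\delta=1$. Otherwise $\delta^*<2\delta$, so beyond some fixed point $\xi$,
$$\sigma(y)\le(1+2\delta)\sigma_\rho(y)\le(1+2\delta)\big(\sigma(a)+\rho|y-a|\big).$$
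For large $a$ the outer inequality also holds on $[\xi_0,\xi]$, where $\sigma$ is bounded. Therefore
$$g''(h)\ge(1+2\delta)^{-2}(1+\rho|h|)^{-2}\ge1-4\delta-2\rho|h|,$$
which gives (b).

For (c), maximize $\sigma(y)-\rho|y-a|$ over $[a,\infty)$ if $x>a$, and over $[\xi_0,a]$ if $x<a$. By the first assertion, the maximum is attained at some point $\zeta$. Write it as $(1+M)\sigma(a)$. Its value at $y=x$ shows that $M\ge\delta$. Since $\sigma(\zeta)\ge\rho|\zeta-a|$ and $\sigma$ is locally bounded, $\zeta\to\infty$ as $a\to\infty$. In particular $\zeta>\xi_0$, and (c) holds with $z=|\zeta-a|/\sigma(a)$.

The profile $\hat g$ of Lemma 7 is now $g_\zeta$ or its reflection. Thus
$$F_n[g_\zeta]\le-\lambda\rho^2+C_*\rho^4\qquad\text{for all }n\in\mathcal N,$$
at arbitrarily large points $\zeta$. By Lemma 2, this contradicts the assumption on $\Delta$.

So $\delta<A_1\rho/\beta$. If $\rho_0$ is small, this forces $\delta<1$, and hence $\delta^*<A\rho$ with $A=3A_1/(2\beta)$. Thus
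$$\sigma_\rho\le\sigma\le(1+A\rho)\sigma_\rho$$
on a half-line. By the first assertion, $y=x+t\sigma(x)$ lies in that half-line for large $x$ and $|t|\le1/\rho$. Since $\sigma_\rho$ is $\rho$-Lipschitz,
$$\frac1{1+A\rho}-\rho|t|\le\frac{\sigma(y)}{\sigma(x)}\le(1+A\rho)(1+\rho|t|).$$
This implies (A.14). QED

We can now prove the theorems.

**Proof of (3).** Decrease $\rho_0$ so that $C_*\rho_0^2\le1/8$, and let $\mathcal N$ consist of all $n\ge2$. Then $\lambda=3/8$, and $\lambda\rho^2-C_*\rho^4\ge\rho^2/4$ for $\rho\le\rho_0$.

If $\Delta\ge\rho_0^2/4$, then (3) is immediate. Otherwise Lemma 8 applies to every $\rho\in(2\sqrt\Delta,\rho_0]$ and gives $\omega\le C\rho$. Hence $\omega\le C\sqrt\Delta$. QED

**Proof of (4).** Let $\omega'>\omega$ be small. There is $\xi>\xi_0$ such that $|\sigma(y)-\sigma(x)|\le\omega'\sigma(x)$ whenever $x\ge\xi$ and $|y-x|\le\sigma(x)$.

Given $x,y\ge\xi$, move from $y_0=x$ towards $y$ by the steps $y_{j+1}=y_j\pm\sigma(y_j)$. Finitely many steps reach or pass $y$, because $\sigma$ is positive and continuous. Until then, summing the increments gives $|\sigma(y_j)-\sigma(x)|\le\omega'|y_j-x|$. The last, partial step adds at most $\omega'\sigma(y_j)$. Hence
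$$|\sigma(y)-\sigma(x)|\le\omega'\big(\sigma(x)+2|y-x|\big),\qquad x,y\ge\xi. \tag{A.16}$$

Taking $x=\xi$ gives $\sigma(a)\le3\omega'a$ for large $a$. So $a+h\sigma(a)\ge\xi$ for $|h|\le(6\omega')^{-1/4}$, and on that interval (A.16) gives $|g_a''(h)-1|\le6\omega'(1+|h|)$. Lemmas 4 and 2 bound the left side of (4) by $C\omega'$. Let $\omega'\downarrow\omega$. QED

**Proof of (5).** Fix $n$ and $\varepsilon$, and suppose the assertion is false. Then there are pairs $(p_j,f_j)$ satisfying (i) and (ii), with $0<\omega_j\to0$, for which
$$\limsup_{a\to\infty}|r_n(a)|<(\lambda_n-\varepsilon)\omega_j^2 .$$
Choose $\vartheta\in(0,1)$ with $\lambda_n\vartheta^2>\lambda_n-\varepsilon$, and put $\rho_j=\vartheta\omega_j$. For large $j$, Lemma 8 applies with $\mathcal N=\{n\}$ and $\rho=\rho_j$. We omit the index $j$ from $\sigma$ and from the profiles.

Choose $a_j$ so large that, at every point $b\ge a_j/2$, we have (A.14), $\sigma(b)\le\rho_jb$ and $|F_n[g_b]|\le\rho_j^2$. Define
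$$v_j(t)=\frac1{\rho_j}\left(\frac{\sigma(a_j+t\sigma(a_j))}{\sigma(a_j)}-1\right)$$
for $|t|\le1/\rho_j$, and $v_j(t)=0$ otherwise. By (2), we can choose $a_j$ so that in addition
$$\sup_{|t|\le1}|v_j(t)|\ge\frac1\vartheta-\frac1j. \tag{A.17}$$
We have $v_j(0)=0$, and (A.14) gives $|v_j(t)|\le A+(1+A\rho_j)|t|$.

Let $t$ range over a fixed compact set; the estimates that follow are uniform there. Put $b=a_j+t\sigma(a_j)$ and $\ell=\sigma(b)/\sigma(a_j)=1+\rho_jv_j(t)$. By (A.14), Lemma 4 applies to $g_b$ with parameter $C\rho_j$. For $|u|\le T_j=(C\rho_j)^{-1/4}$,
$$g_b''(u)-1=-2\rho_j\big(v_j(t+\ell u)-v_j(t)\big)+O\big(\rho_j^2(1+u^2)\big).$$
Since $|F_n[g_b]|\le\rho_j^2$, formula (A.7) yields
$$\int_{-T_j}^{T_j}\kappa(u)\big(v_j(t+\ell u)-v_j(t)\big)\,du=O(\rho_j).$$
The $v_j$ have uniformly linear growth, $T_j\to\infty$, and
$$\int(1+|u|)\,\big|\ell^{-1}\kappa(u/\ell)-\kappa(u)\big|\,du\to0\qquad\text{as }\ell\to1 .$$
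It follows that $v_j-\kappa*v_j\to0$ locally uniformly.

The functions $\kappa*v_j$ are locally uniformly bounded and equicontinuous. So a subsequence of $v_j$ converges locally uniformly to a continuous function $v$ with
$$v=\kappa*v,\qquad v(0)=0,\qquad|v(t)|\le A+|t| .$$
In the sense of tempered distributions, $(1-\widehat\kappa)\,\widehat v=0$. The smooth function $1-\widehat\kappa$ vanishes only at the origin. Hence $\widehat v$ is supported there, and $v$ is a polynomial. The conditions on $v$ force $v(t)=\alpha t$ with $|\alpha|\le1$. This contradicts (A.17). QED

Together with Sections 5.1 and 5.2, this proves Theorem 2.

**Proof of Theorem 1.** Inequality (3) gives (a)$\Rightarrow$(c), inequality (4) gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial.

Suppose $\omega=0$. Then (A.16) holds for every small $\omega'>0$, with $\xi$ depending on $\omega'$. So $\sigma(a)=o(a)$, and $g_a\to Q$ pointwise. By (i) and (1), the conditional pdf of the rescaled summands, in the coordinates $h_1,\dots,h_{n-1}$, converges pointwise to
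$$\sqrt n\,(2\pi)^{-(n-1)/2}\,e^{-\sum h_i^2/2}.$$
Scheffé's lemma gives convergence in total variation. QED

**Proof of Theorem 3(a).** We first show that
$$\liminf_{a\to\infty}R_n(a)\le c_n(k_-)\le c_n(k_+)\le\limsup_{a\to\infty}R_n(a). \tag{A.18}$$
Lemma 5 gives the middle inequality. It also gives each outer inequality when the corresponding $k_\pm$ is finite, the case $k_+=0$ being trivial. For the remaining cases, let $\rho>0$ be small.

If $k_+=\infty$, there are arbitrarily large $x$ with $\sigma(x)\le\rho x/2$. For these, (A.13) gives $a(x)\ge x/2$, and Lemma 6 gives $F_n[g_{a(x)}]\ge-C\rho$. By Lemma 2, and since $\rho$ is arbitrary, $\limsup R_n\ge1$.

If $k_-=\infty$, then $\sigma(x)=o(x)$. Let $a$ maximize $\sigma(y)-\rho|y-x|$ over $y\ge\xi_0$. Since $\sigma(a)\ge\rho|a-x|$, we have $a\to\infty$ as $x\to\infty$. Also $\sigma(y)\le\sigma(a)+\rho|y-a|$ for all $y\ge\xi_0$. So $g_a$ lies above the profile with second derivative $(1+\rho|h|)^{-2}$, and Lemma 4 gives $F_n[g_a]\le C\rho$. Hence $\liminf R_n\le1$, and (A.18) is proved.

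If $R_n$ has a limit, then (A.18) and the strict monotonicity of $c_n$ give $k_-=k_+=k$, and the limit is $c_n(k)$. When $k=\infty$ the limit is $1$, so $\omega=0$ by Theorem 1.

Conversely, if $\omega=0$, Theorem 1 applies. If $x^2f''\to k<\infty$, then Lemma 5(c) and (d), applied to arbitrary sequences, give $R_n\to c_n(k)$. QED

**Proof of Theorem 3(b).** Here constants may depend on $n$ and $f$, and $\asymp$ means equality up to bounded positive factors for large $a$.

Let $w(a)$ be the largest $h\in(0,a-\xi_0]$ such that
$$h\,\big(f'(a+h)-f'(a-h)\big)\le1. \tag{A.19}$$
If $|b-a|<w(a)$, then $h=w(a)-|b-a|$ is admissible at $b$. So $w$ is $1$-Lipschitz.

Put $D(h)=g_a(h/\sigma(a))$ and $w=w(a)$. By convexity, $D\le1$ on $[-w,w]$. Moreover $D(h)+D(-h)\ge h/w-1$ for all $h\ge0$. Indeed, for $h>w$, either $D(-h)=\infty$ or equality holds in (A.19) at $w$.

Suppose $\sum h_i=0$, and let $m=\max|h_i|$. Then some $h_i$ is at least $m/n$ and some $h_j$ is at most $-m/n$. Hence
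$$e^{-n}\,\mathbf 1_{m\le w}\le e^{-\sum D(h_i)}\le e^{1-m/(nw)}.$$
Integrating and using Lemma 2, we obtain
$$R_n(a)\asymp\big(w(a)/\sigma(a)\big)^{n-1}.$$
If $\ln R_n$ is bounded, $\sigma$ is therefore comparable to the Lipschitz function $w$.

Conversely, let $\sigma\asymp L$ with $L$ Lipschitz. After multiplying $L$ by a constant, we may take its Lipschitz constant to be at most $1/2$. For large $a$ we then have $L(a)\le2a/3$, and $f''\asymp L(a)^{-2}$ on $[a-L(a),a+L(a)]$. The left side of (A.19) is thus at most $Ch^2/L(a)^2$ for $h\le L(a)$, and at least $h/(CL(a))$ for $L(a)\le h\le a-\xi_0$. So $w\asymp L\asymp\sigma$, and $\ln R_n$ is bounded. QED
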